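\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[left=2.3cm,right=2.3cm,bottom=2.5cm,top=2.5cm]{geometry}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cov}{\textnormal{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{d_{\mathcal{F}}}
\newcommand{\Dsup}{\mathscr{D}}
\newcommand{\convw}{\rightsquigarrow}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemmaA}{Lemma}
\newtheorem{propositionA}{Proposition}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\renewcommand{\thepropositionA}{A.\arabic{propositionA}}

\begin{document}

\begin{center}
{\LARGE\bf Gradual Changes in Locally Stationary Processes:}\\[0.3cm]
{\LARGE\bf A Short Proof of the Limit Theory}\\[0.6cm]
{\large Claude. Autonomous unpublished manuscript}
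\end{center}

\begin{abstract}
\noindent
Many time series are stable over an initial period and then begin to drift. Vogt and Dette (2015) proposed a nonparametric estimator of the time at which the drift sets in. They obtained its convergence rate from a functional central limit theorem for a CUSUM process indexed by a class of functions. In this paper, we give a short proof of both results at their original level of generality. Tightness is read off from one double series, which factorizes into a geometric series and an entropy series. The moment bound behind this series and the asymptotic normality of the marginals each follow from a telescoping sum. The only fact on dependent variables that we quote is Davydov's covariance inequality.
\end{abstract}

\section{Introduction}

Temperature records and financial returns are familiar examples of data whose distribution drifts rather than jumps. A natural question about such data is when the drift began. This is harder to answer than the corresponding question about a structural break, because the signal is arbitrarily weak just after its onset.

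Vogt and Dette (2015) developed a general answer. They run a CUSUM test of stability on each rescaled time interval $[0,u]$ and estimate the onset by the measure of the set of points $u$ at which the test accepts. Related procedures have since been studied in other models [see Hoffmann et al.\ (2018) and Hu\v{s}kov\'a et al.\ (2026)]. The theory of the method rests on a functional central limit theorem for the CUSUM process (their Theorem 5.1), which leads to the convergence rate of the estimator (their Theorem 5.3). Our goal is to prove these two theorems with as little machinery as possible.

The original proof bounds moments of sums by classifying tuples of time indices according to their gaps. It then invokes a chaining theorem, splits the sample into odd, even and boundary blocks, and applies an Ottaviani inequality for mixing variables. Stochastic equicontinuity is reduced to four statements which are to be treated in this way. The marginals are handled by a central limit theorem for mixing arrays [see Liebscher (1996)].

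Later work on sequential empirical processes, which covers other and often much larger function classes, has a similar architecture: the supremum over the class is controlled first, and a separate maximal inequality then deals with time. This is an Ottaviani inequality in the stationary settings of B\"ucher (2015) and Dedecker et al.\ (2026). In Scholze and Steland (2024), whose equicontinuity results for nonstationary mixing arrays are the closest to our problem, it is an extension of the inequality of M\'oricz et al.\ (1982). Under physical dependence, Heinrichs and Rodr\'iguez (2026) combine a maximal inequality with big and small blocks. One can also chain over time and functions with a single metric [see Theorem 3 in Scholze and Steland (2024)], but this does not recover the theorem. With $p$-th moments and covering numbers of order $w^{-\nu}$, it requires $p>\nu+2$, whereas Vogt and Dette only need $p>\nu$.

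We give time and functions a resolution level each. An increment of the partial sum process in \emph{both} arguments, over a time span $2^{-j}$ and between functions at distance $2^{-k}$, has $L_p$-norm of order $2^{-j/2}2^{-k}$. Only $2^jN_k$ such increments are needed, where $N_k$ is a covering number. Tightness thus comes down to
\begin{equation}\label{idea}
\sum_{j,k\ge0}(2^jN_k)^{1/p}\,2^{-j/2}\,2^{-k}
=\Bigl(\sum_{j\ge0}2^{-j(1/2-1/p)}\Bigr)\Bigl(\sum_{k\ge0}2^{-k}N_k^{1/p}\Bigr)<\infty .
\end{equation}
The first factor is finite because $p>2$, and finiteness of the second is exactly the entropy condition of the theorem. This computation replaces the blocking, the maximal inequality in time and the chaining theorem. Two short telescoping arguments replace the combinatorics and the quoted central limit theorem.

The individual devices are classical, and our contribution is the short route through them. Chaining in $L_p$ goes back to Kolmogorov and, with covering numbers, can be found in Pisier (1983). Increments over rectangles are standard for multiparameter processes [see Bickel and Wichura (1971), and Dehling et al.\ (2014) or Bednorz (2016) for other forms of chaining on product sets]. Lemma \ref{lem-mom} is a known type of inequality, and expanding a power of a sum along its increments is the method of Rio (2000) and Dedecker and Doukhan (2003). Lemma \ref{lem-clt} adapts the argument of Newman (1980) for associated variables, using telescoping sums as in Rio (1995) and Neumann (2013). The final step, from a uniform error bound to the rate, is essentially that of Vogt and Dette.

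Sections \ref{sec-model}--\ref{sec-est} recall the model, the CUSUM statistic and the estimator. Section \ref{sec-asym} states the results under their original numbers. All proofs are given in the Appendix.

\section{Model Setting}\label{sec-model}

We observe $\mathbb{R}^d$-valued random variables $X_{1,T},\ldots,X_{T,T}$ which are locally stationary in the sense of Vogt (2012).

\begin{definition}\label{def-ls}
An array $\{X_{t,T}\}$ is locally stationary if there are strictly stationary processes $\{X_t(u):t\in\mathbb{Z}\}$, $u\in[0,1]$, such that
\[ \|X_{t,T}-X_t(u)\|\le\Bigl(\Bigl|\frac tT-u\Bigr|+\frac1T\Bigr)U_{t,T}(u)\quad\text{a.s.}, \]
where the positive variables $U_{t,T}(u)$ satisfy $\sup_{t,T,u}\ex\,U_{t,T}(u)^\rho<\infty$ for some $\rho>0$.
\end{definition}

The feature to be monitored is described by a class $\F$ of measurable functions $f:\mathbb{R}^d\to\mathbb{R}$ through the moments $\mu(u,f)=\ex f(X_0(u))$. Coordinate maps give the mean, for instance, and their products give the second moments. We suppose that every function $\mu(\cdot,f)$ is constant on $[0,u_0]$ and that $u_0<1$ is the largest point with this property.

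\section{Measuring Time-Variation}\label{sec-measure}

Let $\ell_\infty(S)$ be the space of bounded real functions on a set $S$ with the supremum norm $|\cdot|_\infty$, and put $\Delta=\{(u,v):0\le v\le u\le1\}$. With the convention $0/0=0$, the CUSUM transform
\[ (Lx)(u,v,f)=x(v,f)-\frac vu\,x(u,f) \]
is a linear map from $\ell_\infty([0,1]\times\F)$ to $\ell_\infty(\Delta\times\F)$ with $|Lx|_\infty\le2|x|_\infty$. We apply it to
\[ I(u,f)=\int_0^u\mu(w,f)\,dw\qquad\text{and}\qquad \hat I_T(u,f)=\frac1T\sum_{t=1}^{\lfloor uT\rfloor}f(X_{t,T}) \]
and write $D=LI$ and $\hat D_T=L\hat I_T$. The measure of time-variation and its sample version are
\[ \Dsup(u)=\sup_{f\in\F}\sup_{v\le u}|D(u,v,f)|\qquad\text{and}\qquad
\hat\Dsup_T(u)=\sup_{f\in\F}\sup_{v\le u}|\hat D_T(u,v,f)|. \]
As $I(\cdot,f)$ is linear on $[0,u_0]$, the function $\Dsup$ vanishes there.

\section{The Estimator of the Gradual Change Point}\label{sec-est}

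Given a threshold $\tau_T>0$, the interval $[0,u]$ is declared stable if $\sqrt T\hat\Dsup_T(u)\le\tau_T$. The estimator of Vogt and Dette is
\begin{equation}\label{est}
\hat u_0(\tau_T)=\int_0^1 1\bigl(\sqrt T\hat\Dsup_T(u)\le\tau_T\bigr)\,du .
\end{equation}

\section{Asymptotic Properties}\label{sec-asym}

We write $\|\cdot\|_p$ for the $L_p$-norm of a random variable and $\convw$ for weak convergence. Probabilities and expectations are outer ones where necessary. The accuracy of \eqref{est} is governed by the order at which $\Dsup$ leaves zero. For the rate, we therefore assume as in the original paper that
\begin{equation}\label{smooth}
\lim_{u\searrow u_0}\frac{\Dsup(u)}{(u-u_0)^\kappa}=c_\kappa
\end{equation}
with positive constants $\kappa$ and $c_\kappa$.

\subsection{Assumptions}

For $k\ge0$, let $\alpha(k)$ be the supremum of $|\pr(A\cap B)-\pr(A)\pr(B)|$ over all $T$ and $s$ and all events $A\in\sigma(X_{t,T}:t\le s)$, $B\in\sigma(X_{t,T}:t\ge s+k)$. The conditions of Vogt and Dette are as follows, where $r$ stands for their exponent $(1+\delta)p$ and $C$ is a fixed constant.
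\begin{itemize}
\item[(C1)] The array $\{X_{t,T}\}$ satisfies Definition \ref{def-ls}.
\item[(C2)] $\alpha(k)\le Ca^k$ for some $a\in(0,1)$.
\item[(C3)] The class $\F$ is separable and compact under a semimetric $\dist$ and has an envelope $F$. There are an even integer $p\ge4$ and a number $r>p$ such that the covering numbers satisfy $\int_0^1\mathcal N(w,\F,\dist)^{1/p}dw<\infty$ and, for all $f,f'\in\F$,
\[ \|F(X_{t,T})\|_r\le C,\qquad \|f(X_{t,T})-f'(X_{t,T})\|_r\le C\,\dist(f,f'). \]
\item[(C4)] $\ex|f(X_{t,T})-f(X_t(u))|^k\le C(|\frac tT-u|+\frac1T)$ for $k=1,2$, $u\in[0,1]$ and $f\in\F$.
\end{itemize}
From (C2) and the restriction on $p$, we only use that
\begin{equation}\label{theta}
p>2\qquad\text{and}\qquad\sum_{k\ge0}\theta_k<\infty,\quad\text{where }\theta_k=\alpha(k)^{1/p-1/r}.
\end{equation}
The results therefore extend to all real $p>2$ and to the polynomial mixing rates allowed by \eqref{theta}.

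Separability in (C3) is understood in the usual sense for stochastic processes. That is, for each $T$ there is a countable set $\F^*\subset\F$ such that, with probability one, every $f\in\F$ admits a sequence $f_n\in\F^*$ with
\begin{equation}\label{sep}
\dist(f_n,f)\to0\qquad\text{and}\qquad f_n(X_{t,T})\to f(X_{t,T})\quad(t=1,\ldots,T).
\end{equation}
This is automatic if $\F$ is countable or if the maps $f\mapsto f(x)$ are continuous. The original proof needs this reading as well, since it applies Theorem 2.2.4 of van der Vaart and Wellner (1996), which concerns separable processes.\footnote{Without such a convention, both theorems fail. Let $X_{t,T}=(t/T-1/2)_++\varepsilon_t$ with i.i.d.\ standard normal errors. Take $\F=\{\mathrm{id}+1_A:A\subset\mathbb{R}\text{ finite}\}$ with a metric carried over from $[0,1]$ by any bijection. All other conditions hold with $u_0=1/2$, because $1_A(X_{t,T})=0$ a.s.\ for each fixed $A$. Comparing $A=\emptyset$ with $A=\{X_{t,T}:t\le uT/2\}$, however, gives $\hat\Dsup_T(u)\ge\lfloor uT/2\rfloor/(4T)$ for all $u$.}

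\subsection{Weak convergence of the CUSUM process}

Define $\hat H_T=\sqrt T(\hat D_T-D)$ together with
\[ \sigma_{f,f'}(u)=\sum_{l=-\infty}^\infty\int_0^u\cov\bigl(f(X_0(w)),f'(X_l(w))\bigr)\,dw . \]

\begin{theorem}\label{theo-weak}
Under (C1)--(C4), $\hat H_T\convw H$ in $\ell_\infty(\Delta\times\F)$, where $H$ is a tight centred Gaussian process with
\begin{equation}\label{covH}
\begin{split}
\cov\bigl(H(u,v,f),H(u',v',f')\bigr)={}&\frac{vv'}{uu'}\,\sigma_{f,f'}(u\wedge u')-\frac{v'}{u'}\,\sigma_{f,f'}(v\wedge u')\\
&-\frac vu\,\sigma_{f,f'}(u\wedge v')+\sigma_{f,f'}(v\wedge v').
\end{split}
\end{equation}
In addition, $\sup_T\ex|\hat H_T|_\infty^p<\infty$.
\end{theorem}

Taking partial suprema is a Lipschitz operation, so the limits used to calibrate the threshold follow at once.

\begin{corollary}
Under (C1)--(C4), the processes
\[ u\mapsto\sup_{f\in\F}\sup_{v\le u}|\hat H_T(u,v,f)|\qquad\text{and}\qquad u\mapsto\sup_{f\in\F}\sup_{w\le v\le u}|\hat H_T(v,w,f)| \]
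converge weakly in $\ell_\infty([0,1])$ to the same functionals of $H$.
\end{corollary}

\subsection{Convergence rate of the estimator}

\begin{theorem}\label{theo-rate}
Suppose that (C1)--(C4) and \eqref{smooth} hold, that $\tau_T\to\infty$ and that $\tau_T/\sqrt T\to0$. With $\gamma_T=(\tau_T/\sqrt T)^{1/\kappa}$, we have
\[ \hat u_0(\tau_T)-u_0=O_p(\gamma_T). \]
More precisely, $\pr\bigl(\hat u_0(\tau_T)\notin[u_0,u_0+K\gamma_T]\bigr)=O(\tau_T^{-p})$ for every $K>(4/c_\kappa)^{1/\kappa}$.
\end{theorem}

The rate only requires the moment bound of Theorem \ref{theo-weak}. A reader who is interested in the rate alone may skip Lemma \ref{lem-clt} and Proposition \ref{prop-fidi}.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Below, $C$ is a constant which is independent of $T$ and may change from line to line, and $p'=p/(p-1)<r$. Apart from basic tools such as the continuous mapping theorem, we quote two facts.

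The first is the inequality of Davydov (1968) with exponents $p'$ and $r$. If $s\le t$, $Y$ is a function of $X_{1,T},\ldots,X_{s,T}$ and $Z$ is a function of $X_{t,T},\ldots,X_{T,T}$, then
\begin{equation}\label{dav}
|\cov(Y,Z)|\le C\,\theta_{t-s}\|Y\|_{p'}\|Z\|_r .
\end{equation}
Here $\cov(Y,Z)=\ex YZ-\ex Y\,\ex Z$, and the variables may be complex.

The second is the standard criterion for weak convergence in $\ell_\infty(S)$ [see Theorem 18.14 in van der Vaart (1998)]. A sequence $Z_T$ converges weakly to a tight limit if its finite dimensional distributions converge and if, for all $\varepsilon,\eta>0$, there is a finite partition of $S$ into sets $S_\nu$ with
\begin{equation}\label{crit}
\limsup_{T\to\infty}\pr\Bigl(\max_\nu\sup_{s,s'\in S_\nu}|Z_T(s)-Z_T(s')|\ge\varepsilon\Bigr)\le\eta .
\end{equation}

\subsection*{Auxiliary Results}

In both lemmas, $\xi_t=\xi_{t,T}$ is a centred real function of $X_{t,T}$ with $b_t=\|\xi_t\|_r<\infty$.

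\begin{lemmaA}\label{lem-mom}
It holds that $\|\sum_{t=1}^T\xi_t\|_p^2\le C\sum_{t=1}^Tb_t^2$, where $C$ only depends on $p$ and $\sum_k\theta_k$.
\end{lemmaA}

\noindent\textbf{Proof.}
Let $S_n=\xi_1+\cdots+\xi_n$ and $M=\max_{n\le T}\|S_n\|_p$. Denote the derivative of $|x|^p$ by $\psi$ and put $A_s=\psi(S_s)-\psi(S_{s-1})$. By convexity, $|S_t|^p-|S_{t-1}|^p\le\psi(S_t)\xi_t$. Summing over $t$ gives
\[ |S_n|^p\le\sum_{1\le s\le t\le n}A_s\xi_t . \]
The mean value theorem yields $|A_s|\le C|\xi_s|(|S_{s-1}|^{p-2}+|S_s|^{p-2})$, so $\|A_s\|_{p'}\le Cb_sM^{p-2}$ by H\"older's inequality. Since $\ex A_s\xi_t=\cov(A_s,\xi_t)$, it follows from \eqref{dav} and $2b_sb_t\le b_s^2+b_t^2$ that
\[ M^p\le CM^{p-2}\sum_{s\le t}\theta_{t-s}b_sb_t\le CM^{p-2}\sum_tb_t^2 . \]
Unless $M=0$, we may divide by $M^{p-2}$. \qed

\begin{lemmaA}\label{lem-clt}
If $b_t$ is bounded uniformly in $t$ and $T$, then $Z_T=T^{-1/2}\sum_{t=1}^T\xi_t$ satisfies $\ex e^{iZ_T}-e^{-\ex Z_T^2/2}\to0$.
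\end{lemmaA}

\noindent\textbf{Proof.}
For a centred variable $Y$, let $\beta(Y)=|\ex e^{iY}-e^{-\ex Y^2/2}|$. Comparing both terms with $1-\ex Y^2/2$ shows that $\beta(Y)\le2\ex|Y|^q$, where $q=p\wedge3>2$.

Let $Y$ and $Y'$ be the sums of $\xi_t/\sqrt T$ over two adjacent intervals, the first ending at $n$ and the second starting at $n+1$. Let $\phi(x)=x$ or $\phi(x)=e^{ix}$. We insert the summands one at a time, from left to right in $Y$ and from right to left in $Y'$, to obtain
\[ \phi(Y)=\phi(0)+\sum_{s\le n}B_s,\qquad \phi(Y')=\phi(0)+\sum_{t>n}B_t . \]
For $s\le n$, the increment $B_s$ depends on the data up to time $s$. For $t>n$, the increment $B_t$ depends on the data from time $t$ onwards. As $|B_t|\le|\xi_t|/\sqrt T$ for every $t$, \eqref{dav} gives
\[ |\cov(\phi(Y),\phi(Y'))|\le\frac CT\sum_{s\le n<t}\theta_{t-s}\le C\eta_T,\qquad\text{where }\eta_T=\sum_{l=1}^T\frac lT\,\theta_l , \]
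and $\eta_T\to0$ by dominated convergence. Thus $\ex e^{i(Y+Y')}$ factorizes and the variances add, both up to an error $C\eta_T$. Consequently,
\[ \beta(Y+Y')\le\beta(Y)+\beta(Y')+C\eta_T . \]
Now cut $Z_T$ into $m\le T$ consecutive sums of at most $2T/m$ terms. Each has $L_p$-norm at most $Cm^{-1/2}$ by Lemma \ref{lem-mom}, so $\beta(Z_T)\le Cm^{1-q/2}+Cm\eta_T$. Let first $T\to\infty$ and then $m\to\infty$. \qed

\subsection*{Proof of Theorem \ref{theo-weak}}

Let $\omega_t(u)$ be the length of $[t-1,t]\cap[0,uT]$ and consider the interpolated partial sums
\[ G_T(u,f)=\frac1{\sqrt T}\sum_{t=1}^T\omega_t(u)\bigl(f(X_{t,T})-\ex f(X_{t,T})\bigr), \]
which are continuous in $u$ and extend linearly in $f$. Interpolation affects at most one summand, and (C4) implies that $|\ex f(X_{t,T})-\mu(w,f)|\le C/T$ for $t=\lceil wT\rceil$. Hence $\sqrt T(\hat I_T-I)$ differs from $G_T$ by at most $T^{-1/2}(\max_tF(X_{t,T})+C)$. Bounding $\max_tF(X_{t,T})^p$ by the sum over $t$, we get
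\begin{equation}\label{reduce}
\ex|\hat H_T-LG_T|_\infty^p\le CT^{1-p/2}\to0 .
\end{equation}
The theorem now follows from two properties of $G_T$.

\begin{propositionA}\label{prop-fidi}
The finite dimensional distributions of $G_T$ converge to those of a centred Gaussian process $G$ with $\cov(G(u,f),G(u',f'))=\sigma_{f,f'}(u\wedge u')$.
\end{propositionA}

\begin{propositionA}\label{prop-tight}
It holds that $\sup_T\ex|G_T|_\infty^p<\infty$. Moreover, there are maps $\pi_m$ of $[0,1]\times\F$ into itself, each with finite range, such that $\sup_T\ex|G_T-G_T\circ\pi_m|_\infty^p\to0$ as $m\to\infty$.
\end{propositionA}

Indeed, by Markov's inequality, the level sets of $\pi_m$ satisfy \eqref{crit} for large $m$. Thus $G_T\convw G$ with a tight version of $G$. Since $L$ is continuous, \eqref{reduce} yields $\hat H_T\convw H=LG$, whose covariance is \eqref{covH}. The moment bound follows from \eqref{reduce} and the first part of Proposition \ref{prop-tight}. \qed

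\bigskip
\noindent\textbf{Proof of Proposition \ref{prop-fidi}.}
Writing $t=\lceil wT\rceil$ inside the integral, we have
\[ \cov\bigl(G_T(u,f),G_T(u',f')\bigr)=\sum_{l\in\mathbb{Z}}\int_0^1\omega_t(u)\,\omega_{t+l}(u')\,\cov\bigl(f(X_{t,T}),f'(X_{t+l,T})\bigr)\,dw, \]
where the integrand is zero unless $1\le t+l\le T$. By \eqref{dav}, it is at most $C\theta_{|l|}$ in absolute value. For fixed $l$ and $w\in(0,1)$, (C4) allows us to replace $f(X_{t,T})$ and $f'(X_{t+l,T})$ by $f(X_t(w))$ and $f'(X_{t+l}(w))$ with an error tending to zero in $L_2$. By stationarity, the integrand therefore converges to
\[ 1(w<u\wedge u')\,\cov\bigl(f(X_0(w)),f'(X_l(w))\bigr) \]
for almost every $w$. Dominated convergence shows that $\sigma_{f,f'}(u\wedge u')$ is well defined and is the limit of the covariances.

Any fixed linear combination of values of $G_T$ has the form $Z_T$ of Lemma \ref{lem-clt}, and we have just computed the limit of its variance. The joint characteristic functions thus converge to the required Gaussian ones. \qed

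\bigskip
\noindent\textbf{Proof of Proposition \ref{prop-tight}.}
For $v\le u$, the weights $\omega_t(u)-\omega_t(v)$ lie in $[0,1]$ and sum to $T(u-v)$. For any $g$ in the linear span of $\F$, Lemma \ref{lem-mom} therefore gives
\begin{equation}\label{mixed}
\|G_T(u,g)-G_T(v,g)\|_p\le C(u-v)^{1/2}\max_t\|g(X_{t,T})\|_r .
\end{equation}

We first discretize the two arguments. Put $[u]_j=2^{-j}\lfloor2^ju\rfloor$ for $j\ge0$. For $k\ge0$, let $\F_k\subset\F$ be a $2^{-k}$-net with $N_k=\mathcal N(2^{-k},\F,\dist)$ elements, and assign to each element of $\F_{k+1}$ a parent in $\F_k$ at distance at most $2^{-k}$. Given $f\in\F$, the sets $\{g\in\F_k:\dist(f,g)\le2^{1-k}\}$ are finite and non-empty, and taking parents maps each of them into the preceding one. By K\"onig's lemma, we can pick an element $[f]_k$ from each so that $[f]_k$ is the parent of $[f]_{k+1}$ for all $k$. We set $[u]_{-1}=0$, $[f]_{-1}=0$ and $\pi_m(u,f)=([u]_m,[f]_m)$.

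Telescoping in both arguments gives $G_T([u]_n,[f]_n)=\sum_{j,k=0}^nV_{jk}(u,f)$ with
\[ V_{jk}(u,f)=G_T\bigl([u]_j,[f]_k-[f]_{k-1}\bigr)-G_T\bigl([u]_{j-1},[f]_k-[f]_{k-1}\bigr). \]
The interval $([u]_{j-1},[u]_j]$ is empty or one of $2^j$ dyadic intervals of length $2^{-j}$. The difference $[f]_k-[f]_{k-1}$ is one of at most $N_k$ functions $g$, each with $\|g(X_{t,T})\|_r\le C2^{-k}$ by (C3). Bounding a maximum of $p$-th powers by their sum and using \eqref{mixed}, we find that
\[ \bigl\|\,|V_{jk}|_\infty\bigr\|_p\le C(2^jN_k)^{1/p}\,2^{-j/2}\,2^{-k}. \]
These are the terms of the series \eqref{idea}. It converges because $\sum_k2^{-k}N_k^{1/p}$ is at most twice the entropy integral in (C3). Hence the variables
\[ R_m=\sum_{j,k\ge0:\ j\vee k>m}|V_{jk}|_\infty\qquad(m\ge-1) \]
satisfy $\sup_T\|R_{-1}\|_p<\infty$ and $\sup_T\|R_m\|_p\to0$ as $m\to\infty$.

For fixed $f$, the variables $[f]_n(X_{t,T})$ converge to $f(X_{t,T})$ geometrically fast in $L_r$, and thus almost surely. Letting $n\to\infty$ in the double sum, we conclude that
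\begin{equation}\label{tail}
\sup_u\bigl|G_T(u,f)-G_T([u]_m,[f]_m)\bigr|\le R_m\quad\text{a.s.}
\end{equation}
For countable $\F$, this proves both claims, the first being the case $m=-1$.

For uncountable $\F$, it only remains to make the null set independent of $f$. Fix $T$ and $m$. Call $g$ and $g'$ adjacent if there are sequences in $\F$ with $[f_n]_m=g$, $[f_n']_m=g'$ and $\dist(f_n,f_n')\to0$. In this case $\sup_u|G_T(u,f_n-f_n')|\to0$ in probability by (C3), so \eqref{tail} gives $\sup_u|G_T([u]_m,g-g')|\le2R_m$ a.s. Discard the null sets belonging to the finitely many adjacent pairs, to \eqref{tail} for the elements of $\F^*$, and to \eqref{sep}. Given any $f\in\F$, choose $f_n\in\F^*$ as in \eqref{sep}. Along a subsequence, $[f_n]_m$ is constant and hence adjacent to $[f]_m$. As $G_T(\cdot,f_n)\to G_T(\cdot,f)$, we obtain \eqref{tail} for all $f$ simultaneously, with $3R_m$ in place of $R_m$. \qed

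\subsection*{Proof of Theorem \ref{theo-rate}}

For $v\le u'\le u$, the definition of $L$ gives $D(u',v,f)=D(u,v,f)-(v/u')D(u,u',f)$, and therefore $\Dsup(u')\le2\Dsup(u)$. Put $u_T=u_0+K\gamma_T$. By \eqref{smooth}, $\sqrt T\Dsup(u_T)/\tau_T\to c_\kappa K^\kappa>4$. For large $T$, we thus have
\[ \sqrt T\Dsup(u)=0\quad\text{on }[0,u_0]\qquad\text{and}\qquad\sqrt T\Dsup(u)>2\tau_T\quad\text{on }[u_T,1]. \]
Moreover, $\sqrt T|\hat\Dsup_T(u)-\Dsup(u)|\le|\hat H_T|_\infty$ for all $u$. On the event $\{|\hat H_T|_\infty\le\tau_T\}$, the integrand in \eqref{est} hence equals one on $[0,u_0]$ and zero on $[u_T,1]$, so that $u_0\le\hat u_0(\tau_T)\le u_T$. By Markov's inequality and the moment bound of Theorem \ref{theo-weak}, the complement of this event has probability at most $C\tau_T^{-p}$. \qed

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
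\item \textsc{Bednorz, W.} (2016). Bounds for stochastic processes on product index spaces. arXiv:1601.08053.
\item \textsc{Bickel, P. J.} and \textsc{Wichura, M. J.} (1971). Convergence criteria for multiparameter stochastic processes and some applications. \textit{Ann. Math. Statist.} \textbf{42} 1656--1670.
\item \textsc{B\"ucher, A.} (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. \textit{J. Theoret. Probab.} \textbf{28} 1028--1037.
\item \textsc{Davydov, Yu. A.} (1968). Convergence of distributions generated by stationary stochastic processes. \textit{Theory Probab. Appl.} \textbf{13} 691--696.
\item \textsc{Dedecker, J.} and \textsc{Doukhan, P.} (2003). A new covariance inequality and applications. \textit{Stochastic Process. Appl.} \textbf{106} 63--80.
\item \textsc{Dedecker, J.}, \textsc{Kroll, M.}, \textsc{Merlev\`ede, F.} and \textsc{Wendler, M.} (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
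\item \textsc{Dehling, H.}, \textsc{Durieu, O.} and \textsc{Tusche, M.} (2014). A sequential empirical CLT for multiple mixing processes with application to $\mathcal B$-geometrically ergodic Markov chains. \textit{Electron. J. Probab.} \textbf{19}. arXiv:1303.4537.
\item \textsc{Heinrichs, F.} and \textsc{Rodr\'iguez, L. A.} (2026). A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791.
\item \textsc{Hoffmann, M.}, \textsc{Vetter, M.} and \textsc{Dette, H.} (2018). Nonparametric inference of gradual changes in the jump behaviour of time-continuous processes. \textit{Stochastic Process. Appl.} \textbf{128} 3679--3723.
\item \textsc{Hu\v{s}kov\'a, M.}, \textsc{Neumeyer, N.} and \textsc{Selk, L.} (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.
\item \textsc{Liebscher, E.} (1996). Central limit theorems for sums of $\alpha$-mixing random variables. \textit{Stochastics Stochastics Rep.} \textbf{59} 241--258.
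\item \textsc{M\'oricz, F.}, \textsc{Serfling, R. J.} and \textsc{Stout, W. F.} (1982). Moment and probability bounds with quasi-superadditive structure for the maximum partial sum. \textit{Ann. Probab.} \textbf{10} 1032--1040.
\item \textsc{Neumann, M. H.} (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. \textit{ESAIM Probab. Stat.} \textbf{17} 120--134.
\item \textsc{Newman, C. M.} (1980). Normal fluctuations and the FKG inequalities. \textit{Comm. Math. Phys.} \textbf{74} 119--128.
\item \textsc{Pisier, G.} (1983). Some applications of the metric entropy condition to harmonic analysis. In \textit{Lecture Notes in Math.} \textbf{995} 123--154. Springer, Berlin.
\item \textsc{Rio, E.} (1995). About the Lindeberg method for strongly mixing sequences. \textit{ESAIM Probab. Stat.} \textbf{1} 35--61.
\item \textsc{Rio, E.} (2000). \textit{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, Berlin.
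\item \textsc{Scholze, F. A.} and \textsc{Steland, A.} (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635 (version of August 2025).
\item \textsc{van der Vaart, A. W.} (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item \textsc{van der Vaart, A. W.} and \textsc{Wellner, J. A.} (1996). \textit{Weak Convergence and Empirical Processes}. Springer, New York.
\item \textsc{Vogt, M.} (2012). Nonparametric regression for locally stationary time series. \textit{Ann. Statist.} \textbf{40} 2601--2633.
\item \textsc{Vogt, M.} and \textsc{Dette, H.} (2015). Detecting gradual changes in locally stationary processes. \textit{Ann. Statist.} \textbf{43} 713--740. The proofs referred to are those of arXiv:1403.3808.
\end{list}
\end{small}

\end{document}
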